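# One Predictive Factor for All Horizons: How Far Optimal Dimension Reduction Extends

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jiang, Li, Tong, and Zhou (2024) show that one predictive factor is enough for one target. We ask how many are needed to forecast cumulative returns at all horizons up to $H$. We work in population, with factors that follow a known stationary VAR. Without lags, their result does not extend: in some models, any $k$ factors keep at most a fraction $20k/\log H$ of the attainable $R^2$ at some horizon. With lags, it extends up to a constant. In every model, the factor for one suitably blended target keeps a fixed fraction of the $R^2$ at every horizon, and this fraction depends on neither the model nor $H$. For uncorrelated AR(1) factors with nonnegative roots, the best fraction that one factor can guarantee lies between $2/\pi\approx0.637$ and $\pi/(6\log2)\approx0.755$. With $k$ factors and their lags, the worst-case loss is of exact order $1/k$ among models whose predictable variance does not fall with the horizon.

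Key Words: Supervised dimension reduction, Long-horizon prediction, Index models, Corona theorem

JEL: C32; C53; G17.

## 1 Introduction

Forecasters with many predictors usually compress them into a few factors. Jiang, Li, Tong, and Zhou (2024), henceforth JLTZ, take this to its limit. Their Proposition 1 shows that one linear combination of the latent factors carries all the information about a linear target, and their supervised EM (SEM) method estimates it. That combination is tied to its target, however. To forecast the market three, six and twelve months ahead, they estimate three more factors. An investor who needs the whole term structure of risk premia may therefore gain little from the reduction.

In this paper, we study how far the reduction to one survives across horizons. We score a set of factors by its *share* at each horizon: its $R^2$ divided by that of the JLTZ factor built for that horizon. If the factors enter through their current values only, as in JLTZ, a fixed share at all horizons up to $H$ can require order $\log H$ factors.

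Our main finding is that lags remove this obstacle. For any stationary VAR, there is a weighted average of cumulative returns whose JLTZ factor, used with its own history, has a share bounded below at every horizon. The bound is an absolute constant. Intuitively, one time series can carry short-horizon information at high frequencies and long-horizon information at low frequencies. This depends on the returns being cumulated. For the single-period returns $1,\dots,H$ periods ahead, order $H$ factors may be needed even with lags.

We also bound the room for improvement. Our general constant is small, but for uncorrelated AR(1) factors with nonnegative roots we obtain 63%, and 76% cannot be guaranteed. When predictable variance is nondecreasing in the horizon, $k$ factors lose a share of order $1/k$ in the worst case. All of our results take the parameters as known and do not account for estimation error.

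Our paper relates first to work on common predictors for several targets. Reduced-rank regression (Anderson, 1951) and the single bond factor of Cochrane and Piazzesi (2005) use current values. Closest to our setting are the autoregressive index models of Reinsel (1983), in which a few indexes and their lags are sufficient by assumption. Dynamic principal components, whether two-sided (Brillinger, 1981) or one-sided (Peña, Smucler, and Yohai, 2019), minimize an aggregate reconstruction error. Maćkowiak, Matějka, and Wiederholt (2018) and Tanaka, Kim, Parrilo, and Mitter (2017) design signals for one quadratic loss under an information constraint. We know of no earlier guarantee that holds at every horizon with a number of factors independent of both $H$ and the state dimension.

Second, it relates to work on horizon-specific predictability. Bandi, Perron, Tamoni, and Tebaldi (2019) find that predictability differs across time scales, and Song, Liu, and Chen (2026) argue that the best training horizon can differ from the target horizon. We show that one blended training target can serve all horizons.

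Section 2 states the results and Section 3 concludes. The proofs are in the Appendix.

## 2 Optimal Prediction across Horizons

We first define the criterion. We then treat factors without lags, one factor with lags, and several factors with lags.

### 2.1 The model

We add a law of motion to the predictive model of JLTZ:

$$y_{t+1}=\alpha+\beta'f_t+\varepsilon_{t+1},\qquad f_t=Af_{t-1}+B\xi_t,\qquad f_t\in\mathbb R^r. \tag{1}$$

**Assumption A.** The shocks $\xi_t\in\mathbb R^q$ are white noise with identity covariance. The eigenvalues of $A$ lie inside the unit circle, and $f_t$ is stationary with nonsingular covariance $\Sigma$. The error $\varepsilon_{t+1}$ has mean zero and finite variance, and is uncorrelated with $\xi_s$ for $s\le t$.

We treat $f_t$ as observed, as it is in the limit of a large panel of predictors. The optimal predictive factor for the cumulative return $Y_{t,h}=y_{t+1}+\dots+y_{t+h}$ is

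$$g^{(h)}_t=\beta'(I+A+\dots+A^{h-1})f_t,\qquad V_h=\operatorname{Var}\big(g_t^{(h)}\big).$$

A set of $k$ *predictive factors* is $z_t=W'f_t$ for a fixed $r\times k$ matrix $W$. A set of $k$ *filtered series* is more general: each series is a time-invariant linear function of current and past shocks. In either case, the share at horizon $h$ is

$$Q_h(z)=\frac{R^2\text{ of }Y_{t,h}\text{ on }z_t,z_{t-1},\dots}{R^2\text{ of }Y_{t,h}\text{ on }g_t^{(h)}}.$$

We write $Q_h^0(z)$ when the numerator uses $z_t$ alone, and set both shares to one if $V_h=0$. The regression coefficients may change with $h$, but $z$ may not.

Assumption A holds throughout. Some results use one of two further conditions, of which the first implies the second.

**Assumption B.** The factors are uncorrelated AR(1) processes with nonnegative roots: $\Sigma=I$ and $A=\operatorname{diag}(\rho_1,\dots,\rho_r)$ with $0\le\rho_j<1$.

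**Assumption C.** $V_h$ is nondecreasing in $h$.

### 2.2 Dimension reduction without lags

**Theorem 1.** *Let $H\ge2$.*

*(i) There is a model satisfying Assumption B in which any $k$ filtered series have $\min_{h\le H}Q_h^0\le 20k/\log H$.*

*(ii) Under Assumption C, some set of at most $1+\log_2H$ predictive factors has $\min_{h\le H}Q_h^0\ge1/16$.*

Under Assumption C, the worst-case dimension is therefore of order $\log H$, even if we settle for a small fixed share. This is a statement about growth in $H$. The bound in (i) is not informative for a short range of horizons.

### 2.3 One factor through a blended target

Write $D_h(\zeta)=1+\zeta+\dots+\zeta^{h-1}$.

**Algorithm 1** The blended factor for given horizon weights

1. Take weights $\mu_1,\dots,\mu_H\ge0$ that sum to one.
2. Find the real polynomial $m$ with no zeros in the open unit disc, $m(0)>0$, and $|m|^2=\sum_h\mu_h|D_h|^2$ on the unit circle.
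3. Write $m/m(0)=\sum_{h\le H}\ell_hD_h$.
4. Set $z_t=\sum_h\ell_hg_t^{(h)}$. This is the JLTZ factor for the single target $\sum_h\ell_hY_{t,h}$.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. For every model satisfying Assumption A and every $H$, some choice of $\mu$ in Algorithm 1 gives*

$$Q_h(z)\ge c_0\qquad\text{for all }h\le H.$$

*The weights $\ell_h$ are nonnegative and sum to one.*

The dynamics may include cycles, seasonality and news that arrives in advance. The guarantee applies even at horizons where $V_h$ is nearly zero.

**Remark 1.** The right $\mu$ depends on the model and comes from a fixed-point theorem. Finitely many lags achieve any share below $c_0$, but we do not bound how many are needed.

The constant $c_0$ comes from the corona theorem and is small. For AR(1) factors, a different argument gives a large one.

**Theorem 3.** *(i) Under Assumption B, for every $H$ there are weights $\mu$ such that the factor $z_t=w'f_t$, with*

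$$w_j=\beta_j\Big(\sum_h\mu_hD_h(\rho_j)^2\Big)^{1/2},$$

*has $Q_h(z)\ge2/\pi$ for all $h\le H$.*

*(ii) For every $\epsilon>0$, there are a model satisfying Assumption B and an $H$ such that every single filtered series has $\min_{h\le H}Q_h\le\pi/(6\log2)+\epsilon$.*

### 2.4 Several factors

Lags are needed when the factors are used, but not when they are formed. The next proposition is in the spirit of the separation of sensor and estimator in Tanaka et al. (2017).

**Proposition 1.** *For any $k$ filtered series $z$ and any $\theta\in(0,1)$, there are $k$ predictive factors $\tilde z$ with $Q_h(\tilde z)\ge\theta Q_h(z)$ for all $h$.*

Let $V_h^*=\max_{l\le h}V_l$.

**Theorem 4.** *(i) There is an absolute constant $C$ such that, for every model satisfying Assumption A and every $k$, some $k$ predictive factors satisfy*

$$(1-Q_h)V_h\le CV_h^*/k\qquad\text{for all }h\ge1.$$

*Under Assumption C, this says that $Q_h\ge1-C/k$.*

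*(ii) For every $k$, there is a model satisfying Assumption C in which any $k$ filtered series have $Q_h\le1-1/(20(k+2))$ for some $h$.*

Under Assumption C, keeping all but a fraction $\epsilon$ of the $R^2$ at every horizon thus takes order $1/\epsilon$ factors in the worst case.

### 2.5 Comparison with other targets

The one-period factor cannot replace the blended one. Let $f_t=(\xi_t,\dots,\xi_{t-H+1})'$ with scalar shocks, and let $\beta'f_t=\xi_{t-H+1}$. For $h\le H$, $g_t^{(h)}$ is a sum of $h$ shocks, and the history of $g^{(1)}_t$ contains only one of them. Its share is $1/h$.

Nor does Theorem 2 hold for uncumulated returns. Let $f_t$ stack the recent values of $H$ shocks, and let $\beta'f_t=\sum_{j=0}^{H-1}\delta^j\xi_{j,t-j}$ with $\delta$ small. The predictable part of $y_{t+1+j}$ is $\delta^j(\xi_{j,t}+O(\delta))$. The $H$ current shocks are orthonormal and uncorrelated with all lags of $z$. Hence the $H$ shares of any $k$ filtered series sum to at most $k+O(\delta)$.

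## 3 Conclusions

The reduction to a single predictive factor cannot hold across horizons if only its current value is used. Once its history is used, the reduction holds up to an absolute constant, and the factor is the one that SEM would estimate for a blended target.

Three questions remain open: the exact constants in Theorems 2 and 3, whether $V_h^*$ can be replaced by $V_h$ in Theorem 4, and the cost of estimating the blend and the lag coefficients.

## Appendix A: Proofs

### A.1 Notation

Let $\mathcal H$ be the closed linear span of the shocks dated zero or earlier. We identify $x=\sum_{j\ge0}x_j'\xi_{-j}$ with the function $x(\zeta)=\sum_jx_j\zeta^j$. Then $\|x\|^2=\int|x|^2$, where an integral with no differential is an average over the unit circle. The letter $C$ denotes absolute constants.

The lag operator $L$ is multiplication by $\zeta$. Its adjoint $S$ takes the one-step forecast, and $SL=I$. For a bounded analytic function $\phi$ on the disc with real coefficients, put $\phi(S)=\phi(L)^*$. This map is multiplicative. Since $\phi(S)x$ is the projection of $\bar\phi x$ on $\mathcal H$,

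$$\|\phi(S)x\|^2\le\int|\phi|^2|x|^2,\qquad\langle x,\phi(S)x\rangle=\int(\operatorname{Re}\phi)|x|^2. \tag{2}$$

With $g=\beta'f_0$ and $g_h=g_0^{(h)}$, we have $g_h=D_h(S)g$. Hence $g_{h+n}=g_h+S^hg_n$.

Let $[z]$ be the closed span of all $L^sz_i$ with $s\ge0$ and $i\le k$. We say that $[z]$ has $k$ *generators*, and we write $P_z$ for the projection on it. Since $Y_{0,h}-g_h$ is uncorrelated with $\mathcal H$, we have $Q_h=\|P_zg_h\|^2/V_h$. The space $[z]$ is invariant under every $\phi(L)$.

We use the Wold decomposition (Halmos, 1961). The space $[z]\ominus L[z]$ has dimension at most $k$. If $\eta$ is an orthonormal basis of it, then $(L^s\eta)_{s\ge0}$ is an orthonormal basis of $[z]$. Let $U(\zeta)$ have the elements of $\eta$ as columns, padded with zeros to size $q\times k$. Then $\|U(\zeta)\|\le1$, and every $x\in[z]$ equals $Uy$ for some analytic $y$ with $|y|=|x|$ almost everywhere on the circle.

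With $\Psi=\operatorname{Cov}(f_0,\eta)$, padded likewise, we have $\operatorname{Cov}(f_0,L^s\eta)=A^s\Psi$. Therefore

$$X:=\operatorname{Var}(P_zf_0)=\sum_{s\ge0}A^s\Psi\Psi'A'^s\le\Sigma. \tag{3}$$

### A.2 Proof of Theorem 1

(i) Let $J=\lfloor\log_{16}H\rfloor$. For $j=0,\dots,J$, take $\rho_j=1-16^{-j}$ and $\beta_j=4^{-j}$.

At horizon $h=16^i$ with $i\le J$, the coefficient of $g_h$ on factor $j$ is

$$4^{-j}D_h(\rho_j)\le4^{-j}\min(16^i,16^j)=4^{i-|i-j|}.$$

For $j=i$, it is at least $4^i(1-1/e)$. So the matrix whose columns are the $J+1$ unit vectors $g_{16^i}/\|g_{16^i}\|$ has nonnegative entries of at most $4^{-|i-j|}/(1-1/e)$. Bounding row and column sums, its squared operator norm is at most $(5/3)^2/(1-1/e)^2<7$.

A projection of rank $k$ therefore gives $\sum_iQ^0_{16^i}\le7k$. Finally, $7k/(J+1)\le20k/\log H$.

(ii) We may assume $V_1>0$. For $h<n$, we have $\|g_n-g_h\|^2\le V_{n-h}\le V_n$. Hence $\langle g_h,g_n\rangle\ge V_h/2$, and $g_n$ has share at least $V_h/(4V_n)$ at horizon $h$.

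Since $V_1\le V_h\le H^2V_1$, the horizons fall into at most $1+\log_2H$ groups of the form $4^j\le V_h/V_1<4^{j+1}$. Take $g_n$ for the largest $n$ in each group. ∎

### A.3 From an average over horizons to every horizon

**Lemma 1.** *Let $\mu\mapsto z_\mu\in\mathcal H$ be continuous on the simplex of weights on a finite set of horizons. Suppose that $\sum_h\mu_h\|P_{z_\mu}g_h\|^2>c\sum_h\mu_hV_h$ for every $\mu$. Then for some $\mu$, we have $\|P_{z_\mu}g_h\|^2>cV_h$ at all of these horizons.*

*Proof.* The distance from $g_h$ to $[z]$ is the infimum of $\|g_h-p(L)z\|$ over polynomials $p$, so it is upper semicontinuous in $z$. Thus $O_h=\{\mu:\|P_{z_\mu}g_h\|^2>cV_h\}$ is open in the simplex. Let $d_h\ge0$ be a continuous function that is positive exactly on $O_h$.

By hypothesis, $\max_l\mu_ld_l(\mu)>0$ everywhere. The closed set

$$F_h=\{\mu:\mu_hd_h(\mu)=\max_l\mu_ld_l(\mu)\}$$

therefore lies in $O_h$, and every $\mu$ belongs to some $F_h$ with $\mu_h>0$. The lemma of Knaster, Kuratowski, and Mazurkiewicz (1929) states that closed sets with this last property have a common point. ∎

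### A.4 Proof of Theorem 2

We use Carleson's (1962) theorem in the dimension-free form proved by Rosenblum (1980) and, independently, by Tolokonnikov.

**Corona theorem.** *For each $\delta>0$ there is a constant $C(\delta)$, independent of $n$, with the following property. If $\Theta_1,\dots,\Theta_n$ are analytic on the unit disc and $\delta^2\le\sum_h|\Theta_h|^2\le1$, then there are analytic $b_h$ with $\sum_hb_h\Theta_h=1$ and $\sum_h|b_h|^2\le C(\delta)^2$.*

If the $\Theta_h$ have real coefficients, we may take the $b_h$ real as well, by averaging $b_h(\zeta)$ with $\overline{b_h(\bar\zeta)}$.

Assume $g\ne0$, and restrict $\mu$ to the horizons with $V_h>0$. By the Fejér–Riesz theorem, the polynomial $m$ exists, is unique and has degree below $H$. It is continuous in $\mu$: its coefficients are bounded, and by Hurwitz's theorem any limit point satisfies the defining conditions. Put $z=m(S)g$, which is a positive multiple of the factor in Algorithm 1.

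*Step 1: the corona condition.* Let $\Theta_h=\sqrt{\mu_h}D_h/m$. These rational functions have no poles in the open disc, and $\sum_h|\Theta_h|^2=1$ on the circle. They are therefore analytic on the closed disc, where $\sum_h|\Theta_h|^2\le1$.

Fix $|a|<1$. For $|\zeta|=1$, we have $|a-\zeta|=|1-\bar a\zeta|\ge1-|a|$, and so

$$|1-\zeta^h|\le|1-a^h|+|a-\zeta|\frac{1-|a|^h}{1-|a|}\le\frac{2|1-\bar a\zeta|}{1-|a|}\,|1-a^h|.$$

Hence the analytic function $(1-\zeta)m(\zeta)/(1-\bar a\zeta)$ is bounded on the circle by $2(\sum_h\mu_h|1-a^h|^2)^{1/2}/(1-|a|)$. By the maximum principle, the same bound holds at $\zeta=a$. This gives

$$|1-a|\,|m(a)|\le2(1+|a|)\Big(\sum_h\mu_h|1-a^h|^2\Big)^{1/2}.$$

Thus $\sum_h|\Theta_h(a)|^2\ge1/16$, whatever $H$ and $\mu$ are. Take $b_h$ from the corona theorem, and let $C_0=C(1/4)$.

*Step 2: the average share.* We have $\Theta_h(S)z=\sqrt{\mu_h}g_h$, so (2) gives $\sum_h\mu_hV_h\le\|z\|^2$. Also $b_h(L)z\in[z]$, so

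$$\|z\|^2=\sum_h\langle\Theta_h(S)z,b_h(L)z\rangle=\sum_h\sqrt{\mu_h}\,\langle P_zg_h,b_h(L)z\rangle\le C_0\|z\|\Big(\sum_h\mu_h\|P_zg_h\|^2\Big)^{1/2}.$$

It follows that $\sum_h\mu_h\|P_zg_h\|^2\ge C_0^{-2}\sum_h\mu_hV_h$. Lemma 1 gives the bound with $c_0=1/(2C_0^2)$.

*Step 3: the weights.* Consider the random walk with steps $\pm h$, each of probability $\mu_h/2$, and let $\chi(\zeta)$ be the generating function of a step. Its first strictly positive value has a proper distribution on $\{1,\dots,H\}$. Let $\ell(\zeta)$ be the generating function of that value.

The Wiener–Hopf factorization for a symmetric walk (Feller, 1971, XVIII.3) states that, on the circle, $1-\chi$ is a positive multiple of $|1-\ell|^2$. Since $2(1-\chi)=\sum_h\mu_h|1-\zeta^h|^2$, uniqueness of $m$ gives

$$m/m(0)=\frac{1-\ell(\zeta)}{1-\zeta}=\sum_h\ell_hD_h,$$

where the $\ell_h$ are the probabilities of that distribution. ∎

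### A.5 Proof of Theorem 3

Put $u_j=\log\{(1+\rho_j)/(1-\rho_j)\}$ and

$$\kappa_{ij}=\frac{\sqrt{(1-\rho_i^2)(1-\rho_j^2)}}{1-\rho_i\rho_j}=\operatorname{sech}\frac{u_i-u_j}{2}.$$

We use the Fourier formulas

$$\operatorname{sech}\frac u2=\int_{\mathbb R}\frac{e^{i\tau u}}{\cosh\pi\tau}\,d\tau,\qquad\operatorname{sech}^2\frac u2=\int_{\mathbb R}\frac{2\tau e^{i\tau u}}{\sinh\pi\tau}\,d\tau. \tag{4}$$

(i) Assume $\beta\neq0$. Drop the factors with $\beta_j=0$, and change signs so that all $\beta_j>0$. Fix $\mu$.

*The explained covariance.* The function $\frac12x'\kappa x-\sum_jw_j^2\log x_j$ attains its minimum on the positive orthant. At the minimizer, $x_j(\kappa x)_j=w_j^2$. Define

$$\psi_j=\frac{x_j\sqrt{1-\rho_j^2}}{w_j},\qquad\Phi(\zeta)=\sum_j\frac{w_j\psi_j}{1-\rho_j\zeta}.$$

Then $\psi_j\Phi(\rho_j)=w_j$. A moving average with transfer function $\Phi$ has lag-$s$ autocovariance $\sum_jw_j\psi_j\Phi(\rho_j)\rho_j^s=\sum_jw_j^2\rho_j^s$, which equals that of $z$.

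Since $\operatorname{Re}\Phi>0$ on the closed disc, $\eta=\Phi(L)^{-1}z$ is the standardized innovation of $z$. From $w_j=\operatorname{Cov}(f_{j,0},z)=\Phi(\rho_j)\operatorname{Cov}(f_{j,0},\eta)$, we get $\Psi=\psi$. By (3), $X_{ij}=x_ix_j\kappa_{ij}/(w_iw_j)$.

*Comparing two factors.* Suppose that $\rho_i\ge\rho_j$. Put $a_h=D_h(\rho_i)$, $b_h=D_h(\rho_j)$ and $\lambda=e^{u_i-u_j}$. Then

$$1\le a_h/b_h\le(1-\rho_j)/(1-\rho_i)\le\lambda,$$

so $\sum_h\mu_h(a_h-b_h)(\lambda b_h-a_h)\ge0$. Expanding and applying the arithmetic–geometric mean inequality gives Cassels' inequality:

$$\sum_h\mu_ha_hb_h\ge\frac{2\sqrt\lambda}{1+\lambda}\Big(\sum_h\mu_ha_h^2\sum_h\mu_hb_h^2\Big)^{1/2}=\frac{\kappa_{ij}w_iw_j}{\beta_i\beta_j}.$$

*The average share.* It follows that

$$\sum_h\mu_h\|P_zg_h\|^2\ge\sum_{i,j}x_ix_j\kappa_{ij}^2,\qquad\sum_h\mu_hV_h=\sum_jw_j^2=\sum_{i,j}x_ix_j\kappa_{ij}.$$

By (4), these two double sums integrate $|\sum_jx_je^{i\tau u_j}|^2$ against densities whose ratio is $2\tau\coth\pi\tau$. This ratio exceeds $2/\pi$ for $\tau\ne0$. Lemma 1 completes the proof.

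(ii) We aggregate many AR(1) processes, as in Granger (1980). Fix $\delta>0$ and $r$. For $i,j=1,\dots,r$, take

$$\rho_j=\exp(-e^{\delta j}/n),\qquad\beta_j=e^{\delta j/2},\qquad h_i=\lceil ne^{-\delta i}\rceil,\qquad H=n.$$

As $n\to\infty$, we have $\kappa_{jl}\to K_{j-l}:=\operatorname{sech}(\delta(j-l)/2)$. The coefficient of $g_{h_i}/(ne^{-\delta i/2})$ on factor $j$ tends to $p(\delta(j-i))$, where

$$p(u)=e^{-u/2}\{1-\exp(-e^u)\}\le e^{-|u|/2}.$$

By (3), a single series explains a covariance $X_{jl}=t_jt_l\kappa_{jl}$ with $X\le I$. In particular $|t_j|\le1$, so by compactness it suffices to bound the smallest share in the limit problem.

Put $\Gamma_d=\sum_{i\in\mathbb Z}p(\delta i)p(\delta(i+d))$. Summed over the $r$ horizons, the predictable variance is $(1+o(1))r\Gamma_0$ as $r\to\infty$. The explained variance is at most

$$\sum_{j,l}|t_jt_l|K_{j-l}\Gamma_{j-l}\le|t|^2\sum_{d\in\mathbb Z}K_d\Gamma_d.$$

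To bound $|t|^2$, note that $t'Xt\le|t|^2$ means $\sum_{j,l}t_j^2t_l^2K_{j-l}\le|t|^2$. The kernel $K$ is positive semidefinite by (4). Apply Cauchy–Schwarz in this kernel to the vector $(t_j^2)$ and the indicator of $\{1-R,\dots,r+R\}$, where $R=\lfloor\sqrt r\rfloor$:

$$|t|^4\Big(\sum_{|d|\le R}K_d\Big)^2\le|t|^2(r+2R)\sum_dK_d.$$

So $|t|^2\le(1+o(1))r/\sum_dK_d$. The smallest share is therefore at most $(1+o(1))\sum_dK_d\Gamma_d/(\Gamma_0\sum_dK_d)$.

As $\delta\to0$, this ratio of Riemann sums tends to $\int\operatorname{sech}(u/2)\Gamma(u)\,du/(2\pi\Gamma(0))$. Here, with $b=e^u$,

$$\Gamma(u)=\int p(v)p(v+u)\,dv=b^{-1/2}\{(1+b)\log(1+b)-b\log b\}.$$

Thus $\Gamma(0)=2\log2$. Substituting $s=1/(1+b)$,

$$\int\operatorname{sech}(u/2)\,\Gamma(u)\,du=2\int_0^1\frac{-s\log s-(1-s)\log(1-s)}{s(1-s)}\,ds=\frac{2\pi^2}{3}.$$

The limit is $\pi/(6\log2)$. Choose $\delta$ small, then $r$ large, and then $n$ large. ∎

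### A.6 Proof of Proposition 1

Take $X$ and $\Psi$ from (3). Let $P=\Sigma-\theta X$, which is positive definite, and let

$$\bar P=APA'+BB'=P+\theta\Psi\Psi'.$$

Put $W=\bar P^{-1}\Psi$ and $J=I-\theta\Psi W'=P\bar P^{-1}$. Then

$$J(APA'+BB')J'=P\bar P^{-1}P\le P. \tag{5}$$

The matrix $JA$ is stable. Indeed, suppose that $v^*JA=\lambda v^*$ with $v\ne0$ and $|\lambda|\ge1$. Then (5) forces $v^*P\bar P^{-1}Pv=v^*Pv$. Since $P^{-1}\ge\bar P^{-1}$, this gives $J'v=v$. Hence $v^*A=\lambda v^*$, contrary to Assumption A.

The recursion $\hat f_t=JA\hat f_{t-1}+\theta\Psi W'f_t$ therefore defines a linear function of the history of $\tilde z_t=W'f_t$. Its error $e_t=f_t-\hat f_t$ obeys $e_t=J(Ae_{t-1}+B\xi_t)$. Iterating (5) gives $\operatorname{Var}(e_t)\le P$. So the history of $\tilde z$ explains a covariance of at least $\theta X$. ∎

### A.7 Proof of Theorem 4(i)

We split $g_h$ into frequency bands, in the manner of Littlewood and Paley, and let distant bands share generators.

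For $n>0$, let $R_n(\zeta)=1/(1+n(1-\zeta))$ and $t=n|1-\zeta|$. Since $\operatorname{Re}(1-\zeta)\ge0$ on the closed disc,

$$\frac1{1+t}\le|R_n|\le\min(1,1/t),\qquad\frac t{1+t}\le|1-R_n|\le\min(1,t).$$

For the same reason, $\operatorname{Re}R_n\ge|R_n|^2$ and $\operatorname{Re}(1-R_n)\ge|1-R_n|^2$.

For $j\in\mathbb Z$, put

$$t_j=2^j|1-\zeta|,\qquad\tau_j=\max(t_j,1/t_j),\qquad\phi_j=R_{2^j}(1-R_{2^j}).$$

Then $1/(4\tau_j)\le|\phi_j|\le1/\tau_j$. With $G(x)=3x^2-2x^3$, define $\tilde\phi_j$ by

$$\phi_j\tilde\phi_j=G(R_{2^j})-G(R_{2^{j+1}})=6\int_{2^j}^{2^{j+1}}R_n^2(1-R_n)^2\,\frac{dn}n.$$

Then $|\tilde\phi_j|\le C/\tau_j$, and $\sum_j\phi_j\tilde\phi_j$ converges boundedly to one for $\zeta\ne1$. By (2),

$$g_h=\sum_j\phi_j(S)w_{j,h},\qquad w_{j,h}=\tilde\phi_j(S)g_h. \tag{6}$$

*Step 1: for $x\in\mathcal H$ and an integer $n\ge1$, some space with at most $n$ generators lies within $\|x\|/\sqrt n$ of every $S^lx$.*

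The norms $\|S^lx\|$ decrease to zero. Group the $l\ge0$ by the value of $\lceil n\|S^lx\|^2/\|x\|^2\rceil$. If this value is at most one, approximate $S^lx$ by zero. Every other group has a last member $K$. Take $S^Kx$ as a generator. For $l$ in that group,

$$\|S^lx-L^{K-l}S^Kx\|^2=\|S^lx\|^2-\|S^Kx\|^2\le\|x\|^2/n.$$

*Step 2: approximation within a band.* Let $p_j=(\tilde\phi_j/(1-\zeta))(S)g$ and $\bar p_j=\tilde\phi_j(S)g$. Then

$$w_{j,h}=(I-S^h)p_j=\sum_{l<h}S^l\bar p_j.$$

Put $e_{j,h}=2\|p_j\|$ if $2^j\le h$, and $e_{j,h}=h\|\bar p_j\|$ otherwise. Then $\|w_{j,h}\|\le e_{j,h}$. Applying Step 1 to $p_j$ and $\bar p_j$ gives, for each $i\ge1$, a space $N_{j,i}$ that has at most $2^{i+1}$ generators, does not depend on $h$, and satisfies

$$\operatorname{dist}(w_{j,h},N_{j,i})\le2^{-i/2}e_{j,h}. \tag{7}$$

To sum the $e_{j,h}^2$, let $\rho=h/(1+h)$ and

$$v=hR_h(S)g=\rho\sum_{n\ge1}(1-\rho)\rho^{n-1}g_n.$$

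Since $\|g_n\|\le(1+n/h)\sqrt{V_h^*}$, we have $\|v\|^2\le4V_h^*$. Now consider the two ranges of $j$:

- If $2^j\le h$, then $p_j=\phi(S)v$ with $\phi=\tilde\phi_j\{1+1/(h(1-\zeta))\}$, and $|\phi|\le C(1/\tau_j+2^j/h)$.
- If $2^j>h$, then $h\bar p_j=\phi(S)v$ with $\phi=\tilde\phi_j\{1+h(1-\zeta)\}$, and $|\phi|\le C(1/\tau_j+h/2^j)$.

The squares of these bounds have a uniformly bounded sum over $j$. By (2),

$$\sum_je_{j,h}^2\le CV_h^*. \tag{8}$$

*Step 3: $\phi_j(S)$ maps a space with $n$ generators into a space with $3n$ generators.*

The operator $R=R_{2^j}(S)$ has the form $(1-\rho)\sum_{l\ge0}\rho^lS^l$ for some $\rho\in(0,1)$. Hence $RL=(1-\rho)L+\rho R$. By induction on the lag, $R[x]\subset[x,Rx]$. It follows that $(R-R^2)[x]\subset[x,Rx,R^2x]$.

*Step 4: if $x=\phi_j(S)w$, then $\int\tau_j^{1/2}|x|^2\le9\|w\|^2$.*

Let $\lambda\ge1$. On $\{t_j\ge\lambda\}$, the function $\phi=1-R_{2^j/\lambda}$ has real part at least $1/4$. Everywhere, its real part is nonnegative and $|\phi\phi_j|\le1/\lambda$. By (2),

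$$\int_{\{t_j\ge\lambda\}}|x|^2\le4\langle x,\phi(S)x\rangle\le4\|w\|^2/\lambda.$$

The same argument with $\phi=R_{2^j\lambda}$ covers $\{t_j\le1/\lambda\}$. Integrating the combined bound $8\|w\|^2/\lambda$ against $d(\lambda^{1/2})$ and adding $\|x\|^2\le\|w\|^2$ proves the claim.

*Step 5: sharing generators. Let the spaces $N_j$, $j\in\mathbb Z$, have at most $n$ generators each, and let $m\ge1$ be an integer. There is a space $M$ with at most $mn$ generators such that, whenever $x_j\in N_j$ and $E=\sum_j\int\tau_j^{1/2}|x_j|^2<\infty$,*

$$\operatorname{dist}\Big(\sum_jx_j,M\Big)^2\le C2^{-m/4}E.$$

Since $\sum_j\tau_j^{-1/2}\le C$, Cauchy–Schwarz shows that the series converges and that

$$\Big\|\sum_jx_j\Big\|^2\le CE. \tag{9}$$

Write $x_j=U_jy_j$ as in A.1, where $U_j$ is $q\times n$ and depends only on $N_j$. Let $\chi_j=R_{2^{j-m/2}}-R_{2^{j+m/2}}$. These functions sum to one over each residue class modulo $m$, and $|\chi_j|\le2\min(1,2^{m/2}/\tau_j)$.

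Within a class, the $t_j$ form a geometric progression with ratio $2^m$. Therefore

$$\sum_{i\equiv j}|\chi_i|\le C,\qquad\sum_{i\equiv j,\ i\ne j}|\chi_i|\le C\min(1,\tau_j2^{-m/2}).$$

The matrix $\bar U_j=\sum_{i\equiv j}\chi_iU_i$ is thus bounded and analytic, and it depends only on the class of $j$. Let $M$ be generated by the columns of these $m$ matrices. Then $\bar U_jy_j\in M$.

Since $\bar U_j-U_j=\sum_{i\equiv j}\chi_i(U_i-U_j)$, Cauchy–Schwarz gives, pointwise on the circle,

$$\Big|\sum_j(\bar U_j-U_j)y_j\Big|^2\le C\Big(\sum_j\frac{\min(1,\tau_j2^{-m/2})^2}{\tau_j^{1/2}}\Big)\sum_j\tau_j^{1/2}|x_j|^2.$$

The sum in parentheses decays geometrically on both sides of $\tau_j=2^{m/2}$, so it is at most $C2^{-m/4}$. Integration proves the claim.

*Step 6: conclusion.* Fix an integer $D\ge1$. Let $w^{(i)}_{j,h}$ be the projection of $w_{j,h}$ on $N_{j,i}$, and let $w_{j,h}^{(0)}=0$. By (6),

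$$g_h=\sum_{i=1}^D\sum_j\phi_j(S)\big(w_{j,h}^{(i)}-w_{j,h}^{(i-1)}\big)+\sum_j\phi_j(S)\big(w_{j,h}-w^{(D)}_{j,h}\big).$$

By (7), (8), Step 4 and (9), the last sum has norm at most $C2^{-D/2}\sqrt{V_h^*}$.

In the $i$th sum, the differences have norms at most $3\cdot2^{-i/2}e_{j,h}$, so $E\le C2^{-i}V_h^*$. By Step 3, each term lies in a space that has at most $3\cdot2^{i+2}$ generators and does not depend on $h$. Apply Step 5 to this sum with $m=8(D-i+1)$, and pool the generators over $i$. Their number is at most

$$96\sum_{i\le D}(D-i+1)2^i\le384\cdot2^D.$$

The distance from $g_h$ to the space they generate is at most

$$C\sqrt{V_h^*}\Big(2^{-D/2}+\sum_{i\le D}2^{-(D-i+1)}2^{-i/2}\Big)\le C2^{-D/2}\sqrt{V_h^*}.$$

For $k\ge768$, take the largest $D$ with $384\cdot2^D\le k$, and then apply Proposition 1 with $\theta=1-1/k$. For smaller $k$, the bound holds trivially once $C\ge768$. ∎

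### A.8 Proof of Theorem 4(ii)

Take shocks $\xi_{0,t},\dots,\xi_{H,t}$, and let $f_t$ stack their values at lags $0,\dots,H$. Choose $\beta$ so that

$$g=(S-I)p+H^{-1/2}\xi_{0,-H},\qquad p=H^{-1/2}\sum_{l=1}^H\xi_{l,-l}.$$

Then $g_h=S^hp-p+H^{-1/2}D_h(S)\xi_{0,-H}$. The three terms are orthogonal, so for every $h\ge1$,

$$V_h=\frac{(H-h+1)_+}H+1+\frac{\min(h,H+1)}H=2+\frac1H.$$

Assumption C therefore holds.

Fix $k$ filtered series $z$. At almost every $\zeta$, the values $(P_zg_h)(\zeta)$ lie in the complex span of the $k$ vectors $z_i(\zeta)$. Delete coordinate zero and adjoin $p(\zeta)$. This gives a subspace of $\mathbb C^H$, of dimension at most $k+1$, whose distance from $(S^hp)(\zeta)$ is at most $|(g_h-P_zg_h)(\zeta)|$.

The matrix with columns $(S^hp)(\zeta)$, $h=1,\dots,H$, has entries $H^{-1/2}\zeta^{l-h}1\{l\ge h\}$. Up to diagonal unitary factors, it is $H^{-1/2}$ times the triangular matrix of ones. The latter has singular values

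$$\Big(2\sin\frac{(2i-1)\pi}{4H+2}\Big)^{-1}\ge\frac H{\pi i},\qquad i=1,\dots,H.$$

Apply the Eckart–Young theorem at each $\zeta$ and integrate:

$$\frac1H\sum_{h\le H}(1-Q_h)V_h\ge\frac1{\pi^2}\sum_{i=k+2}^H\frac1{i^2}\ge\frac1{\pi^2}\Big(\frac1{k+2}-\frac1{H+1}\Big).$$

Since $V_h=2+1/H$ and $2\pi^2<20$, the claim follows for large $H$. ∎
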